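# Beyond the Cone: Which Geometries Can Shared Attention Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating a shared prompt moves the features of all images at once, and the least transport action of such a move defines a distance between prompts. Zheng et al. (2026) computed this distance for an attention head whose images contribute no content value, and found a flat cone. We ask which geometries occur when content is arbitrary. In every output dimension the distance is **nonpositively curved** in the global CAT(0) sense, so the optimal path is unique and solves a convex program. Conversely, scalar heads approximate every smooth nonpositively curved surface locally. Globally there is a **sharp radius** $\rho_*=1.19967\ldots$, the root of $\rho\tanh\rho=1$. Every smaller ball in a complete simply connected surface with curvature in $[-1,0]$ can be approximated, while no head of any width approximates a larger hyperbolic disc. We also determine when the extra transport cost vanishes. The known threshold of three normalizers becomes a condition that the images and the two prompts lie on one conic. *Shared attention can be hyperbolic, but only up to a definite scale.*

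## 1 Introduction

Visual prompt tuning adapts a frozen transformer through a few tokens shared by all images (Jia et al., 2022). Zheng et al. (2026) measure a change of prompt by the least Wasserstein action of a feature path that prompts can realize. For a head with a common query and zero content value, they unroll the attainable features into a planar sector and read off the minimum.

Real images do contribute content. In the first block of a vision transformer the class token has a common query, but each image adds its own vector to the attention numerator. This raises a question: *which geometries can the minimum action have once content is present?*

Existing results stop near zero content. The source paper shows that a positive gap survives small perturbations, and it estimates the gap numerically for a pretrained block. It does not identify the optimal path there, or say whether that path is unique. A further difficulty is that action is defined on feature laws, so a path might save cost by exchanging images.

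Our starting point is that the head acts as a pinhole camera. The images are scene points, the prompt is the camera position, and the features are the projections. Moving the camera toward or away from the scene pushes every projection along a ray through one common point, which rules out exchanges. Moving it sideways traces straight lines in feature space. These lines force nonpositive curvature. They also prevent distances from growing exponentially over long ranges, which produces the sharp radius.

We make three contributions.

❶ We solve the **minimum-action problem for arbitrary content** in any output dimension, through a normal form, a convex program and an exact dual.

❷ We determine the **surface geometries that heads approximate locally** and the **exact radius** to which hyperbolic geometry persists (Theorem 4.4, the main result).

❸ We give an **exact criterion for zero gap** and carry the gap through injective mixing of heads.

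## 2 Related Work

**Geometry of prompt tuning.** The aggregate form of prefix attention is due to Petrov et al. (2024). Li et al. (2026) record the resulting segment structure of single-layer outputs, and Cavanagh et al. (2026) evaluate pullback Fisher lengths along straight prompt paths. Pulling the Wasserstein metric back to a parametric family goes back at least to Li and Montúfar (2018).

The closest work is Zheng et al. (2026). We use its model and angular coordinate, its bound on the angular span, and its observation that empirical action tracks individual atoms. Its cone is a singular limit of our normal form.

**Ruled surfaces and perspective.** Nonpositive curvature of ruled surfaces and their striction coordinates are classical (Alexandrov, 1957; do Carmo, 1976). To our knowledge, the converse approximation theorem and its sharp radius are new. Our construction spends many small displacements in new orthogonal directions, an idea from Nash (1954). The equation $\rho\tanh\rho=1$ also governs the critical catenoid (Fraser and Schoen, 2011).

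In computer vision, the common point of the rays is the focus of expansion (Longuet-Higgins and Prazdny, 1980), and linear interpolation of parallel views underlies view morphing (Seitz and Dyer, 1996). Our conic condition resembles the critical configurations of camera calibration (Buchanan, 1988).

## 3 Preliminaries

### 3.1 Shared attention with content

Image $i\in\{1,\dots,N\}$ has a normalizer $Z_i>0$ and a content numerator $A_i\in\mathbb R^n$. Repeated images are allowed. A prompt enters through its aggregates $p=(\kappa,w)\in\mathcal P=(0,\infty)\times\mathbb R^n$ and produces

$$
z_i(p)=\frac{A_i+w}{Z_i+\kappa},\qquad \mu_p=\frac1N\sum_i\delta_{z_i(p)}. \tag{1}
$$

The head in Proposition 4.1 of Zheng et al., taken with vector values, realizes (1) for any data and any number of prompt tokens. The feature $z_i(p)$ is the slope of the line from the *viewpoint* $(-\kappa,-w)$ to the *content point* $(Z_i,A_i)$. Put $\Lambda=\log(Z_{\max}/Z_{\min})$.

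If $A_i=\alpha+\beta Z_i$ for all $i$, the family is a translate of the zero-content family. **We assume throughout that the content is not of this form.** Equivalently, no prompt makes all features equal.

### 3.2 Action and distance

Let $\mathcal E_*(p_0,p_1)$ be the infimum of $\mathcal E[\mu_\cdot]=\int_0^1|\dot\mu_t|_{W_2}^2\,dt$ over absolutely continuous paths in $\{\mu_p:p\in\mathcal P\}$ from $\mu_{p_0}$ to $\mu_{p_1}$. With $\|z\|^2=N^{-1}\sum_i|z_i|^2$, define

$$
\mathsf d=\sqrt{\mathcal E_*},\qquad D=W_2(\mu_{p_0},\mu_{p_1}),\qquad \mathcal B=\|z(p_1)-z(p_0)\|^2,\qquad \mathcal G=\mathcal E_*-D^2 .
$$

Thus $\mathsf d$ is the infimum of lengths, $\mathcal B$ is the same-image cost, and $\mathcal G$ is the gap. A *leaf* is a set $\{\kappa\}\times\mathbb R^n$. The map $z$ is affine on each leaf.

### 3.3 Nonpositive curvature

A geodesic metric space is CAT(0) if every point $x$ and every constant-speed shortest path $\gamma:[0,1]\to X$ satisfy

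$$
d(x,\gamma_t)^2\le(1-t)\,d(x,\gamma_0)^2+t\,d(x,\gamma_1)^2-t(1-t)\,d(\gamma_0,\gamma_1)^2. \tag{2}
$$

We do not require completeness. In such a space shortest paths are unique and balls are convex. We use two facts from Bridson and Haefliger (1999, Theorems II.1A.6 and II.4.1):

- A smooth Riemannian manifold is locally CAT(0) exactly when its sectional curvature is nonpositive.
- A complete, simply connected, locally CAT(0) length space is CAT(0).

## 4 Method: The Geometry of a Head with Content

### 4.1 The law determines every feature

**Theorem 4.1 (Sharp comparison).** Let $\chi=(Z_{\max}+\underline\kappa)/(Z_{\min}+\underline\kappa)$, where $\underline\kappa=\min(\kappa_0,\kappa_1)$. Then

$$
D^2\le\mathcal B\le\mathcal E_*\le\frac{(1+\chi)^2}{4\chi}\,D^2\le\cosh^2(\Lambda/2)\,D^2. \tag{3}
$$

The constant $(1+\chi)^2/(4\chi)$ cannot be lowered, even for scalar heads with two normalizers. The map $z$ is a smooth embedding, and $\mathsf d$ is the Riemannian distance that it induces on $\mathcal P$.

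Exchanging images can therefore shorten the endpoint distance by a bounded factor, but it never shortens a path. The proof is in Appendix A.1.

### 4.2 Content opens the apex into a neck

**Proposition 4.2 (Normal form).** There are global coordinates $(R,\kappa)$, affine on each leaf, in which the metric is

$$
|dR|^2+f(R,\kappa)^2\,d\kappa^2, \tag{4}
$$

where $f$ is smooth, positive and convex in $R$. If the normalizers are not all equal, the angular coordinate $\theta$ of Zheng et al. turns (4) into

$$
|dR|^2+\bigl(|R-c(\theta)|^2+h(\theta)^2\bigr)\,d\theta^2,\qquad h>0. \tag{5}
$$

For $n=1$, the total curvature does not depend on the $A_i$ and lies in $[-\Lambda,0]$.

The cone corresponds to $c=h=0$. Content replaces its apex by a neck with center $c$ and width $h$. Appendix A.2 constructs the coordinates.

### 4.3 Exact minimum action

**Theorem 4.3 (Global nonpositive curvature).** The space $(\mathcal P,\mathsf d)$ is CAT(0). Any two prompts are joined by a unique minimum-action path $\mu^*_t$. It has a smooth prompt lift, and every competing path satisfies

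$$
\mathsf d(\mu_t,\mu_t^*)^2\le t(1-t)\bigl(\mathcal E[\mu_\cdot]-\mathcal E_*\bigr). \tag{6}
$$

If $\kappa_0=\kappa_1$, then $\mathcal E_*=\mathcal B$. If $\kappa_0<\kappa_1$, then

$$
\sqrt{\mathcal E_*}=\min_{w(\kappa_0)=w_0,\ w(\kappa_1)=w_1}\ \int_{\kappa_0}^{\kappa_1}\Bigl\|\frac{d}{d\kappa}z(\kappa,w(\kappa))\Bigr\|\,d\kappa , \tag{7}
$$

which is a convex program. In the coordinates (5), it has the exact dual

$$
\sqrt{\mathcal E_*}=\max_{|\psi|^2+|\psi'|^2\le1}\Bigl\{\bigl[\psi\cdot R\bigr]_{\theta_0}^{\theta_1}+\int_{\theta_0}^{\theta_1}\Bigl(h\sqrt{1-|\psi|^2-|\psi'|^2}-c\cdot\psi'\Bigr)d\theta\Bigr\}, \tag{8}
$$

over $C^1$ functions $\psi:[\theta_0,\theta_1]\to\mathbb R^n$.

Finally, suppose $p_0,q_0$ share a leaf and $p_1,q_1$ share a leaf. Then for **every real** $t$,

$$
\mathsf d\bigl((1-t)p_0+tq_0,\ (1-t)p_1+tq_1\bigr)\le|1-t|\,\mathsf d(p_0,p_1)+|t|\,\mathsf d(q_0,q_1). \tag{9}
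$$

For $t\in[0,1]$, inequality (9) holds in every CAT(0) space. Its validity for other $t$ is an extra restriction, and it drives the next result. The proof is in Appendix A.3.

### 4.4 Which surfaces occur

Call a compact metric space $(Y,d)$ *approximable* if, for every $\varepsilon>0$, there are a scalar head and a map $\iota:Y\to\mathcal P$ with

$$
(1+\varepsilon)^{-1}d(x,y)\le\mathsf d(\iota x,\iota y)\le(1+\varepsilon)\,d(x,y)\qquad(x,y\in Y).
$$

Call it *excluded* if, for some $\varepsilon>0$, no head with any $n$ and $N$ admits a map $\iota$ with $|\mathsf d(\iota x,\iota y)-d(x,y)|\le\varepsilon$ for all $x,y$. Maps in this second definition need not be continuous.

**Theorem 4.4 (Local universality and a sharp radius).** Let $\rho_*>0$ solve $\rho_*\tanh\rho_*=1$. Let $o$ be a point of a smooth Riemannian surface $X$ with Gauss curvature $K$.

- **(a)** If $K\le0$ near $o$, all small closed balls about $o$ are approximable. If $K(o)>0$, they are excluded.
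- **(b)** If $X$ is complete and simply connected with $-1\le K\le0$, every closed ball of radius $\rho<\rho_*$ is approximable.
- **(c)** In the hyperbolic plane of curvature $-1$, every closed disc of radius $\rho>\rho_*$ is excluded.

For the construction, widely separated normalizers switch off one at a time as $\kappa$ grows. Each contributes a thin double cone, and its content places the apex freely. The widths add up to an arbitrary mixture of the functions $|r-c|$. Hyperbolic geodesics separate like $\cosh r$, which is such a mixture on $[-L,L]$ exactly when $L\tanh L\le1$. For larger $L$, inequality (9) fails. Appendix B gives both arguments.

### 4.5 The threshold is a conic condition

**Theorem 4.5 (Exact criterion for zero gap).** Let $\kappa_0\ne\kappa_1$. Then $\mathcal G=0$ if and only if the same-image matching is optimal between the endpoint laws and one of the following holds.

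- **(i)** All images whose features differ at the two endpoints have the same normalizer.
- **(ii)** The content points and both viewpoints lie on a graph $A=\alpha+\beta Z+\gamma\,\phi(Z)$, where $\alpha,\beta,\gamma\in\mathbb R^n$ and $\phi(Z)$ is $Z^2$ or $1/(Z-c_0)$ for a real $c_0$.

If neither holds, then $\mathcal E_*>\mathcal B$. For almost every content with $N\ge5$, this is the case for all pairs with $\kappa_0\ne\kappa_1$.

For $n=1$, both cases describe conics through the vertical point at infinity. That point, two viewpoints and two content points can always be put on a conic, while a third content point generally cannot. This explains the number three in the threshold of Zheng et al. The proof is in Appendix C.1.

### 4.6 Several heads

**Corollary 4.6 (Injective mixing preserves the gap).** Concatenate heads $\ell=1,\dots,H$ and apply an injective linear map with least singular value $\sigma$. However their prompts are coupled,

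$$
\mathcal G^{\mathrm{mix}}\ge\sigma^2\sum_\ell(\mathcal E_{*,\ell}-\mathcal B_\ell).
$$

If the heads are independently controlled and the map is isometric, the family is CAT(0) and $\mathcal E_*^{\mathrm{mix}}=\sum_\ell\mathcal E_{*,\ell}$.

The additivity result of Zheng et al. requires zero content and a common ordering of the images in all heads. Corollary 4.6 needs neither (Appendix C.2).

## 5 Worked Examples

**Many normalizers can have zero gap.** Take $A_i=Z_i^2$ and $w=-\kappa^2$. Then $z_i=Z_i-\kappa$, so moving $\kappa$ linearly translates the feature law at constant speed. The optimal path is a quadratic Bézier curve in the aggregates, whatever the normalizers are.

**Two normalizers can have a gap.** Take the content points $(1,0)$, $(1,1)$ and $(2,0)$. No graph contains the first two. By Theorem 4.5, the gap is positive whenever $\kappa_0\ne\kappa_1$ and the line through the viewpoints misses $(2,0)$.

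**The dual contains the cone formula.** Put $n=1$ and $c=h=0$ in the expression in (8), and take $\psi=\cos(\theta-\theta_*)$. Maximizing over $\theta_*$ gives $(R_0^2+R_1^2-2R_0R_1\cos(\theta_1-\theta_0))^{1/2}$, the short-arc value of Zheng et al.

**Some finite cost tables are impossible.** Apply Theorem 4.4(c) to a fine finite net in a hyperbolic disc of radius $1.2$. Its distances come from a CAT(0) space, yet no head reproduces them to arbitrary accuracy. For radius $1.19$, scalar heads do.

## 6 Conclusion

With arbitrary content, the minimum action of a common-query head defines a CAT(0) geometry and is computed by a convex program. Among surfaces, nonpositive curvature is the only local restriction on its limits. Globally, hyperbolic geometry persists exactly to radius $\rho_*$.

The approximating heads use very many images and a wide range of normalizers, so Theorem 4.4 describes what the architecture permits and makes no claim about trained models. We have not classified all global limits or treated image-dependent queries.

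**AI use statement.** This paper was written by an AI model.

**Reproducibility statement.** All results are analytic and are proved in the appendices. No experiments were run.

---

# Technical Appendices

## A Proofs of the geometry and minimum-action results

Write $u_i=1/(Z_i+\kappa)$ and $u\otimes w=(u_iw)_i$. For $v\in\mathbb R^N$ and $y\in(\mathbb R^n)^N$, put $\langle v,y\rangle=N^{-1}\sum_iv_iy_i\in\mathbb R^n$.

### A.1 From laws to features

**Proof of Theorem 4.1.** Put $C=(1+\chi)^2/(4\chi)$. Any random variable $u$ with values in $[a,\chi a]$, $a>0$, satisfies the Kantorovich inequality

$$
\mathbb Eu^2\le(1+\chi)a\,\mathbb Eu-\chi a^2\le C(\mathbb Eu)^2. \tag{10}
$$

We first show that the segment from $p_0$ to $p_1$ has $\|\cdot\|$-length at most $\sqrt C\,D$.

Suppose $\kappa_0<\kappa_1$, and set

$$
\beta=\frac{w_1-w_0}{\kappa_1-\kappa_0},\qquad a_i=A_i+w_0-\beta(Z_i+\kappa_0). \tag{11}
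$$

Along the segment, $y_i:=z_i-\beta=a_i/(Z_i+\kappa)$, so $y_i'=-u_iy_i$. Let $r(\kappa)=\|y\|=W_2(\mu_p,\delta_\beta)>0$. Taking expectations with weights proportional to $|y_i|^2$ gives

$$
-r'=r\,\mathbb Eu,\qquad \|y'\|=r\sqrt{\mathbb Eu^2}.
$$

By (10), the length is at most $\sqrt C\,(r(\kappa_0)-r(\kappa_1))$. By the triangle inequality for $W_2$, this is at most $\sqrt C\,D$.

If $\kappa_0=\kappa_1$, use uniform weights. The length is $|w_1-w_0|\sqrt{\mathbb Eu^2}$, and comparing means gives $D\ge|w_1-w_0|\,\mathbb Eu$. Again (10) applies.

In both cases $\mathcal E_*\le CD^2$ and $\mathcal B\le CD^2$, with $C\le\cosh^2(\Lambda/2)$.

**Lifting paths.** The bound on $\mathcal B$ makes $\mu_p\mapsto z(p)$ well defined and Lipschitz. Hence every admissible law path lifts to an absolutely continuous feature path.

If $\tilde z$ is close enough to a fixed $z$, then $z_i$ is the atom of $z$ nearest to $\tilde z_i$ for each $i$. The same-image matching is then optimal. So the two paths have equal speeds almost everywhere, which gives $D^2\le\mathcal B\le\mathcal E_*$.

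The prompt solves the linear system $z_i\kappa-w=A_i-Z_iz_i$, $1\le i\le N$. This system has full column rank because the $z_i$ are not all equal. Its least-squares solution is a smooth left inverse of $z$ near $z(\mathcal P)$. Thus $z$ is an embedding and $\mathsf d$ is its induced distance.

**Sharpness.** Take $n=1$, $\kappa_0=\kappa_1$, $w_0=0$ and $w_1=1$. Split the images into two groups, with normalizers $Z_{\min}$ and $Z_{\max}$, in a fixed rational proportion. Choose the $A_i$ so that the initial features of each group are equally spaced in $[0,b]$.

As $N\to\infty$, the endpoint laws tend to the uniform law on $[0,b]$ and a mixture of two of its translates. The monotone map between them is translation by $\mathbb Eu$, except on mass $O(1/b)$, where its displacement is bounded. Letting $b\to\infty$ gives $D^2\to(\mathbb Eu)^2$, while $\mathcal E_*\ge\mathcal B=\mathbb Eu^2$. Proportions inversely proportional to the two values of $u$ give equality in (10), and rational proportions approximate them. ∎

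### A.2 The normal form

**Proof of Proposition 4.2.** Primes denote derivatives in $\kappa$. Put $v=u/\|u\|$ and $x=(A_iu_i)_i$. Let $\zeta$ be any primitive of $\langle v,x'\rangle$, and set

$$
R=\|u\|\,w+\zeta,\qquad y=x-v\otimes\zeta .
$$

Then $z=v\otimes R+y$. Since $\langle v,v'\rangle=0$, we have $\langle v,y'\rangle=\langle v,x'\rangle-\zeta'=0$. The two terms of

$$
dz=v\otimes dR+(v'\otimes R+y')\,d\kappa
$$

are therefore orthogonal. This gives (4) with $f=\|v'\otimes R+y'\|$. The function $f$ is convex in $R$, and it is positive because $z$ is an immersion.

Let $\omega=\|v'\|$. Differentiation shows that $\omega^2$ is the variance of $u_i$ under the weights $v_i^2/N$. If the normalizers are not all equal, then $\omega>0$. Put $d\theta=\omega\,d\kappa$ and complete the square in $f^2$ to obtain (5), with $c=-\langle v',y'\rangle/\omega^2$ and $h=\min_Rf/\omega$.

For $n=1$, the curvature is $-f_{RR}/f$ and the area element is $f\,dR\,d\kappa$. Since $f_R\to\pm\omega$ as $R\to\pm\infty$, the total curvature is $-2\int_0^\infty\omega\,d\kappa$. As in Zheng et al. (Appendix C.1), $2\omega\le u_{\max}-u_{\min}$, and the right side integrates to $\Lambda$. ∎

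### A.3 The minimum over all paths

**Proof of Theorem 4.3.** The map $z$ sends leaves to affine subspaces. Hence leaves are totally geodesic, and segments in a leaf are shortest paths.

Every tangent two-plane has an orthonormal basis $X,Y$ with $X$ tangent to a leaf. The second fundamental form of $z$ satisfies $\mathrm{II}(X,X)=0$. The Gauss equation therefore gives sectional curvature $-\|\mathrm{II}(X,Y)\|^2\le0$.

Consider a slab $\{\kappa_-\le\kappa\le\kappa_+\}$. If a path between two of its points leaves it, replace the part between the first and last visits to each bounding leaf by a segment in that leaf. This does not increase length. So the inner metric of the slab is the restriction of $\mathsf d$.

Shortest paths in small Riemannian balls are unique, so the same replacement shows that the slab is locally convex. It is therefore locally CAT(0). It is simply connected, and it is complete because $R$ is $1$-Lipschitz and closed bounded sets are compact. Thus every slab is CAT(0). Any finitely many points lie in a slab, so $\mathcal P$ is CAT(0).

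The unique constant-speed shortest path is a smooth Riemannian geodesic and is the unique action minimizer. A competing path satisfies

$$
\mathcal E[\mu_\cdot]\ge\frac{\mathsf d(\mu_0,\mu_t)^2}{t}+\frac{\mathsf d(\mu_t,\mu_1)^2}{1-t}.
$$

Combining this with (2) gives (6).

**The convex program.** A geodesic with $\dot\kappa=0$ at one time stays in its leaf. If $\kappa_0<\kappa_1$, the optimum is therefore a smooth graph over $\kappa$, which proves (7). The integrand is the norm of an affine function of $(w,w')$, so the program is convex.

To prove (9), let $w(\cdot)$ and $\tilde w(\cdot)$ be optimal for the two pairs. Insert $(1-t)w+t\tilde w$ into (7) and use the triangle inequality. If the two leaves coincide, (9) is the Euclidean triangle inequality.

**The dual.** Let primes now denote derivatives in $\theta$, and put $F=(|R'|^2+|R-c|^2+h^2)^{1/2}$. For feasible $\psi$, Cauchy–Schwarz gives

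$$
F\ge\psi\cdot R'+\psi'\cdot(R-c)+h\sqrt{1-|\psi|^2-|\psi'|^2}.
$$

Integration proves "$\ge$" in (8). Along the optimum, take $\psi=R'/F$. The Euler–Lagrange equation says $\psi'=(R-c)/F$, so $\psi$ is feasible and equality holds pointwise. ∎

## B Proof of the sharp radius

### B.1 Realizing a strip

**Lemma B.1.** Let $G$ be smooth and positive on $Q=[-L,L]\times[-T,T]$, and suppose that

$$
G_{rr}\ge0,\qquad 2L\,|G_r(\pm L,s)|\le G(L,s)+G(-L,s). \tag{12}
$$

Give $Q$ the metric $dr^2+G^2ds^2$, and let $Q'$ be a compact rectangle in its interior. For each $\eta>0$, there are a scalar head and a smooth embedding $\iota:Q'\to\mathcal P$ that changes lengths of tangent vectors by a factor of at most $1+\eta$ in either direction.

**Proof.** Implied constants depend only on $G$, $Q$ and $Q'$.

*Step 1: write $G$ as a mixture.* Fix $s$. The function

$$
\ell(r)=G(r)-\tfrac12\int_{-L}^L|r-c|\,G_{rr}(c)\,dc
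$$

is affine. Integration by parts and (12) give

$$
\ell(\pm L)=\tfrac12\bigl(G(L)+G(-L)\bigr)\pm L\,G_r(\mp L)\ge0 .
$$

So $\ell$ is a nonnegative combination of $|r-L|$ and $|r+L|$. Therefore $G(r,s)=\int|r-c|\,dm_s(c)$ for positive measures $m_s$ on $[-L,L]$. Their masses equal $(G(L,s)+G(-L,s))/(2L)$ and are bounded above and below.

*Step 2: discretize.* Put $V(r,s)=\int_{-T}^sG(r,s')\,ds'$, and let $\delta=1/k$ for a large integer $k$. Cut $[-T,T]$ into $\lceil\delta^{-1/2}\rceil$ equal intervals.

For each interval $E$, replace $\int_Em_s\,ds$ by atoms of mass $\delta$, placed where its distribution function first reaches $\delta,2\delta,\dots$. The distribution functions differ by at most $\delta$, so the integral of $|r-c|$ changes by $O(\delta)$.

List all atoms, interval by interval, as $c_1,\dots,c_J$. Then $2\le J=O(1/\delta)$, and there are $s_j\in[-T,T]$, with $s_J=T$, such that

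$$
\delta\sum_{g\le j}|r-c_g|=V(r,s_j)+O(\sqrt\delta)\qquad(|r|\le L). \tag{13}
$$

*Step 3: define the head.* Put $M=k^8$.

- For $1\le g\le J$, take $Z_g^2$ copies of an image with $Z_g=M^g$ and $A_g=-\sqrt N\,\delta\,c_g$.
- Take $k^2Z_0^2$ copies of an image with $Z_0=M^{J+1}$ and $A_0=0$.

Here $N$ is the total count. If necessary, move $c_1$ by at most $\delta$ so that the content is not affine in $Z$.

Write $w=\sqrt N\,\delta\,r$ and $\tau_g=Z_g/(Z_g+\kappa)$. In orthonormal coordinates for the groups, the feature vector is

$$
F(r,\kappa)=\bigl(r\tau_0,\ \delta(r-c_1)\tau_1,\ \dots,\ \delta(r-c_J)\tau_J\bigr).
$$

Let $I_g=[M^{g-1/2},M^{g+1/2}]$ and $I=\bigcup_{g=1}^JI_g$. On $I$, the function $\tau_0$ is monotone and lies in $[1-\delta^4,1]$. For $g\ge1$, the function $\tau_g$ decreases from $1$ to $0$, and at most $2\delta^4$ of this decrease occurs outside $I_g$.

*Step 4: compute the widths.* For $|r|\le L+1$ and $\kappa\in I$,

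$$
|F_r|^2=1+O(\delta),\qquad |F_r\cdot F_\kappa|=O(e),\qquad e:=|\tau_0'|+\delta^2\sum_{g\ge1}|\tau_g'|,\qquad \int_Ie=O(\delta).
$$

Use the normal coordinates of Appendix A.2 with $\zeta(M^{1/2})=0$, so that $R=|F_r|\,r$ on the first leaf. Curves of constant $R$ are orthogonal to the leaves, so along them

$$
\frac{dr}{d\kappa}=-\frac{F_r\cdot F_\kappa}{|F_r|^2}.
$$

For $|R|\le L$, it follows that $r=R+O(\delta)$ throughout $I$. The speed of such a curve is $f=|F_\kappa|+O(e)$. On $I_j$,

$$
|F_\kappa|=\delta\,|r-c_j|\,|\tau_j'|+O\Bigl(|\tau_0'|+\delta\sum_{g\ne0,j}|\tau_g'|\Bigr).
$$

Define $U(R,\kappa)=\int_{M^{1/2}}^\kappa f(R,\kappa')\,d\kappa'$. Integrating these estimates and using (13) gives

$$
U(R,\kappa)=\delta\sum_{g\le j}|R-c_g|+O(\delta)=V(R,s_j)+O(\sqrt\delta)\qquad(\kappa\in I_j,\ |R|\le L). \tag{14}
$$

*Step 5: match the widths.* For $(r,s)\in Q'$, define $\iota(r,s)=(R,\kappa)$ by

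$$
R=r,\qquad U(r,\kappa)=V(r,s).
$$

The function $U(r,\cdot)$ has positive derivative and runs from $0$ to $V(r,T)+O(\sqrt\delta)$ on $I$. For small $\delta$, this defines a smooth embedding.

If $\kappa\in I_j$, then (14) and positivity of $G$ give $|s-s_j|=O(\sqrt\delta)$. Hence $U(\cdot,\kappa)$ is within $O(\sqrt\delta)$ of $V(\cdot,s)$ on all of $[-L,L]$. The first function is convex, and the second has bounded second derivative. Comparing difference quotients with step $\pm\delta^{1/4}$ gives $|U_R-V_r|=O(\delta^{1/4})$ on $Q'$.

Differentiating the definition of $\iota$ now yields

$$
dR=dr,\qquad f\,d\kappa=G\,ds+O(\delta^{1/4})\,dr .
$$

Comparison with (4) finishes the proof. ∎

**From tangent vectors to distances.** Suppose a closed convex ball $B(o,\rho')$ of $X$ is identified, by a Riemannian isometry, with a subset of the interior of $Q'$. Let $B(o,\rho)$ be a smaller convex ball, and choose $\eta$ with $(1+\eta)^2\rho<\rho'$.

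Mapping shortest paths by $\iota$ gives $\mathsf d(\iota x,\iota y)\le(1+\eta)\,d(x,y)$ on $B(o,\rho)$. Since CAT(0) balls are convex, the $\mathsf d$-geodesic from $\iota x$ to $\iota y$ stays within $(1+\eta)\rho$ of $\iota o$.

A path from $\iota o$ needs length at least $\rho'/(1+\eta)$ to leave $\iota(B(o,\rho'))$. So this geodesic lies in $\iota(B(o,\rho'))$. Pulling it back gives $d(x,y)\le(1+\eta)\,\mathsf d(\iota x,\iota y)$. Thus $B(o,\rho)$ is approximable.

### B.2 Local universality and balls below the radius

**Proof of Theorem 4.4(a).** In Fermi coordinates along a geodesic through $o$, the metric is $dr^2+G^2ds^2$ with

$$
G(0,s)=1,\qquad G_r(0,s)=0,\qquad G_{rr}=-KG .
$$

If $K\le0$ near $o$, then (12) holds for small $L$ and $T$. Appendix B.1 gives the first claim.

For the second, suppose a small convex ball is not excluded. Take maps $\iota_j$ from it into heads, with additive errors tending to zero. For a shortest path $\gamma$ in the ball, apply (2) in the head with $x=\iota_j(\gamma_t)$. The right side tends to zero, which shows:

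(∗) *The point $\iota_j(\gamma_t)$ is within $o(1)$ of the point with parameter $t$ on the $\mathsf d$-geodesic from $\iota_j(\gamma_0)$ to $\iota_j(\gamma_1)$.*

Inequality (2) therefore passes to the ball. The ball is CAT(0), which forces $K(o)\le0$. ∎

**Proof of Theorem 4.4(b).** Fix $\rho<\rho'<L<\rho_*$. For a unit tangent vector $\xi$, let $\gamma_\xi$ be its geodesic and put $q(r)=-K(\gamma_\xi(r))\in[0,1]$. Let $G_\xi$ minimize

$$
E(G)=\int_{-L}^L(G'^2+qG^2)\,dr\qquad\text{subject to}\qquad G(L)+G(-L)=2 .
$$

The form $E$ is positive definite on $\{G(L)+G(-L)=0\}$. So the minimizer is unique and depends smoothly on $\xi$. It satisfies

$$
G''=qG,\qquad G'(L)=-G'(-L)=:\lambda,\qquad E(G)=2\lambda .
$$

Testing with $\cosh r/\cosh L$ gives $0\le\lambda\le\tanh L$.

If $G(-L)\le0$, then $G'(-L)\le0$ and the differential equation would give $G\le0$ everywhere, contradicting the constraint. Thus $G(-L)>0$, and likewise $G(L)>0$. On an interval where $G<0$ it would be concave with zero boundary values, which is impossible.

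Hence $G\ge0$, so $G$ is convex and $|G'|\le\lambda$. Averaging the lower bounds obtained from the two endpoints gives

$$
G\ge1-L\lambda\ge g_0:=1-L\tanh L>0 .
$$

Also $2L\lambda<2=G(L)+G(-L)$, so $G_\xi$ satisfies (12).

**Sweeping out the strip.** Let $\xi^\perp$ be the positive rotation of $\xi$ by a right angle. Starting from a unit vector at $o$, move $\xi(s)$ and its base point $x(s)$ by

$$
\dot x=G_\xi(0)\,\xi^\perp,\qquad \nabla_s\xi=G_\xi'(0)\,\xi^\perp .
$$

The speeds are bounded, so the solution exists for all $s$.

The variation field of $\Phi(r,s)=\gamma_{\xi(s)}(r)$ is the normal Jacobi field of length $G(r,s):=G_{\xi(s)}(r)$. Thus $\Phi$ is a local isometry from $Q$, with the metric of Lemma B.1, into $X$.

Take $T>L/g_0$. Every path from $(0,0)$ of length at most $\rho'$ then stays inside a fixed compact rectangle in the interior of $Q$. The exponential map of $X$ at $o$ is a diffeomorphism. Lifting radial geodesics through $\Phi$ therefore embeds $B(o,\rho')$ in that rectangle by a Riemannian isometry. Balls in $X$ are convex, so Appendix B.1 applies. ∎

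### B.3 Discs above the radius

**Proof of Theorem 4.4(c).** Suppose a hyperbolic disc of radius $\rho>\rho_*$ is not excluded. Take maps $\iota_j$ into heads of arbitrary output dimensions, with additive errors $\varepsilon_j\to0$.

On the boundary circle, replace $\iota_j$ by its geodesic interpolation on an $\varepsilon_j$-net. It becomes continuous there, and its error remains $O(\varepsilon_j)$.

*Step 1: find chords that lie in leaves.* Let $k_j(\vartheta)$ be the $\kappa$-coordinate of the image of the boundary point at angle $\vartheta$. For each integer $m\ge1$, the continuous function

$$
\vartheta\mapsto k_j(\vartheta+\pi-1/m)-k_j(\vartheta)
$$

has mean zero, so it vanishes somewhere. Hence some chord with central angle $\pi-1/m$ has both ends mapped into one leaf. The geodesic between their images is a segment in that leaf.

Pass to a diagonal subsequence in $j$ along which these chords converge, for every $m$, to chords $\gamma_m$. The argument for (∗) shows that $\iota_j$ maps each point of $\gamma_m$ to within $o(1)$ of the corresponding point of the leaf segment.

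Inequality (9) therefore passes to the limit. It holds for hyperbolic distance on any two chords $\gamma_m,\gamma_{m'}$, with affine combinations taken in arclength, whenever all points involved lie on the chords.

*Step 2: compare two nearby chords.* A subsequence of the $\gamma_m$ converges to a diameter. Their lengths are distinct. We can therefore choose two distinct chords $\gamma,\tilde\gamma$ from this family, both arbitrarily close to that diameter.

Fix $L\in(\rho_*,\rho)$ and parametrize $\gamma$ by arclength from its midpoint. Let $\varphi(r)$ be the distance from $\gamma(r)$ to the complete geodesic containing $\tilde\gamma$. In the hyperboloid model,

$$
\sinh\varphi(r)=|a\cosh r+b\sinh r|,
$$

where $(a,b)\ne(0,0)$ tends to zero as the chords approach the diameter. After changing the overall sign and reversing $r$ if needed, we may assume $a,b\ge0$.

For close enough chords, the points $\gamma(\pm L)$ and their nearest points on $\tilde\gamma$ are interior points of the chords. Apply (9) to these four points with $t=1+\tau$ and small $\tau>0$. This gives

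$$
\varphi(L+2L\tau)\le(1+\tau)\,\varphi(L)+\tau\,\varphi(-L).
$$

Letting $\tau\downarrow0$ yields

$$
2L\,\varphi'(L)\le\varphi(L)+\varphi(-L). \tag{15}
$$

*Step 3: reach a contradiction.* Divide (15) by $a+b$ and let the chords tend to the diameter. Along a subsequence, we obtain $\bar a,\bar b\ge0$ with $\bar a+\bar b=1$ and

$$
L(\bar a\sinh L+\bar b\cosh L)\le\max\{\bar a\cosh L,\ \bar b\sinh L\}.
$$

But $L\cosh L>\sinh L$ for every $L>0$, and $L\sinh L>\cosh L$ because $L>\rho_*$. The displayed inequality is impossible. ∎

## C Zero gap and head mixing

### C.1 The conic criterion

**Proof of Theorem 4.5.** By (3), $\mathcal G=0$ exactly when $D^2=\mathcal B=\mathcal E_*$. The first equality says that the same-image matching is optimal. Since a minimizer exists, the second says that the segment from $z(p_0)$ to $z(p_1)$ lies in $z(\mathcal P)$.

With $\beta$ and $a_i$ as in (11), replace $A_i$ by $a_i$ and $w$ by $w-w_0-\beta(\kappa-\kappa_0)$. This translates all features by $-\beta$ and preserves conditions (i) and (ii). The endpoints become $(\kappa_0,0)$ and $(\kappa_1,0)$. Image $i$ moves exactly when $a_i\ne0$.

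**Necessity.** Suppose the midpoint of the feature segment equals $z(\kappa,w)$. Put

$$
\bar\kappa=\frac{\kappa_0+\kappa_1}2,\qquad P(Z)=(Z+\kappa_0)(Z+\kappa_1),\qquad \ell(Z)=(Z+\bar\kappa)(Z+\kappa)-P(Z).
$$

Clearing denominators gives

$$
a_i\,\ell(Z_i)=w\,P(Z_i)\qquad\text{for all }i .
$$

The function $\ell$ is affine. It is not identically zero, because $-\bar\kappa$ is not a root of $P$.

If $w=0$, every moving image has $\ell(Z_i)=0$, which gives (i).

If $w\ne0$, then $\ell(Z_i)\ne0$ and the content lies on the graph of $wP/\ell$. The function $\ell$ does not vanish at $-\kappa_0$ or $-\kappa_1$, since otherwise this graph would be affine. So the graph contains both viewpoints, and polynomial division puts it in the form (ii).

**Sufficiency.** Under (i), move along $w=0$. The moving features are fixed vectors multiplied by one monotone scalar, and the other features stay fixed. The feature path is a segment.

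Under (ii), move the viewpoint along the graph. The features are divided differences of the graph. With $\beta,\gamma$ denoting its coefficients,

$$
z_i=\beta+\gamma\,(Z_i-\kappa)\qquad\text{or}\qquad z_i=\beta+\frac{\gamma}{(Z_i-c_0)(\kappa+c_0)} .
$$

This traces a segment unless, in the second case, $-c_0$ lies between $\kappa_0$ and $\kappa_1$. In that event the endpoint features are related by a dilation with negative ratio. Exchanging two distinct features then lowers the matching cost, contrary to the assumed optimality.

**Generic content.** For almost every content the normalizers are distinct. Condition (i) then puts at least $N-1$ content points on the line through the viewpoints. Condition (ii) puts the first coordinates of $A_1,\dots,A_5$, for fixed normalizers, in a finite union of smooth images of sets of dimension at most four. Both are null conditions on the content when $N\ge5$. ∎

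### C.2 Mixed heads

**Proof of Corollary 4.6.** Let $O$ be the mixing map. Applying its left inverse and projecting onto a head is $\sigma^{-1}$-Lipschitz. By (3), the mixed law determines the features of every head in a Lipschitz way.

As in Appendix A.1, an admissible path lifts to concatenated features $z_t$ and has action $\int_0^1\|O\dot z_t\|^2dt$. With $\Delta=z_1-z_0$,

$$
\int_0^1\|O\dot z_t\|^2dt-\|O\Delta\|^2=\int_0^1\|O(\dot z_t-\Delta)\|^2dt\ge\sigma^2\sum_\ell\Bigl(\int_0^1\|\dot z_t^{(\ell)}\|^2dt-\mathcal B_\ell\Bigr).
$$

The squared Wasserstein distance between the mixed endpoints is at most $\|O\Delta\|^2$. Taking the infimum over paths proves the bound.

If $O$ is isometric and the controls are independent, the action is the sum of the head actions over the product of the prompt spaces. Minimum actions then add, and summing (2) over the heads shows that the product is CAT(0). ∎
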